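# A Short Proof of Convergence for Fair Decentralized Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmer, Glanois, Siddique and Weng (2021) state that decentralized policy gradient on a social welfare function approaches the optimal value at rate $O(1/k)$, up to a radius set by three approximation errors. We obtain their bound, with the same radius and rate constant, from a single induction. The induction never asks whether the iterates have reached the radius, so the analysis of entries and exits disappears. The global and local cases share one proof. The theorem as printed is false and needs three corrections, concerning the learning rate, the starting point and a normalizing constant. We prove the corrected theorem, and show by counterexamples that none of the corrections can be omitted.

## 1 Introduction

A team of learning agents that serves many users can pursue fairness by maximizing a concave welfare function of the users' returns. If each agent has only a local critic, the team follows a biased gradient. One can then hope only for convergence to a neighborhood of the optimum.

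The main theorem of Zimmer et al. (2021), hereafter ZGSW, quantifies this. It appears informally as their Theorem 5.1 and formally as their Theorem A.7. Their proof tracks the optimality gap, which decreases above a threshold but may increase below it. They therefore prove a rate up to an entry time, bound the overshoot at later exits, enlarge the radius, and then repeat these steps in probability.

We track an *upper bound* on the gap instead. If the gap is at most $b$, and $b$ lies between the threshold $r$ and the initial gap, then the next gap is at most $b-c(b^2-r^2)$. This holds on whichever side of the threshold the gap itself lies. The claimed rate can then be checked by substitution.

**Contributions.** We prove all three parts of the theorem, its corollary, and an almost sure version (Section 4). Beyond textbook calculus and probability, we use only the classical policy gradient theorem. The printed statement cannot be proved as it stands (Section 5), and we correct it in three places.

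- **(A)** The learning rate must account for the curvature of the welfare function.
- **(B)** The initial gap must exceed the threshold. Otherwise the run starts inside the claimed radius, and may leave it.
- **(C)** In the episodic case, $\beta_k$ must be the reciprocal of the mean episode length, rather than the length.

## 2 Related Work

Concave functions of vector returns have been optimized by policy gradient in single-agent settings (Bai et al., 2021; Ganesh & Aggarwal, 2026). The decentralized model and the three sources of bias used here are due to ZGSW.

Two standard inequalities underlie both their proof and ours. One is the descent inequality for a biased gradient (e.g., Ajalloeian & Stich, 2020). The other bounds the gap by a multiple of the gradient norm, a property whose use for policy gradient is studied by Yuan et al. (2022).

The closest general treatment is the review of Berahas et al. (2026, Sections 3.6–3.9). It combines these inequalities to obtain descent while the gap exceeds a threshold. Tappenden et al. (2016) handle inexact updates through a lemma that assumes a nonincreasing sequence. Sangsiri & Tao (2026, Appendix E) bound the last iterate by splitting the run at the first small gradient and sorting the later steps into two classes. Our argument needs neither a monotone gap nor a splitting of the run. For local analyses with vanishing bias, see Song et al. (2026).

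Induction through the increasing map $t\mapsto t-ct^2$ is a known device for exact gradients (Mei et al., 2020; Garrigos & Gower, 2023, Lemma A.9). Our simplification is to apply it with the error term present, where it gives the rate and the stability of the radius together. The failure behind correction (B) is akin to the Huber-loss example of Ajalloeian & Stich (2020).

## 3 Formalization

**Notations.** The norm $\|\cdot\|$ on parameters is Euclidean. Utility vectors are measured in $\|\cdot\|_\infty$ and welfare gradients in $\|\cdot\|_1$.

### 3.1 Multi-Agent Reinforcement Learning

There are $N$ agents and $D$ users, and the users are partitioned into sets $I_1,\dots,I_N$. In state $s$, agent $i$ observes $o_i$ and draws $a_i\sim\pi_{\theta_i}(\cdot\mid o_i)$ independently of the other agents. Write $\theta=(\theta_i)_i\in\mathbb R^n$, and define the scores
$$\psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid o_i),\qquad \psi=(\psi_i)_i .$$
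Let $J(\theta)\in\mathbb R^D$ be the vector of expected returns and $A(s,a)\in\mathbb R^D$ the vector of advantages. The objective is $\mathfrak J=\phi\circ J$, where $\phi$ is the welfare function.

### 3.2 Policy Gradient

Let $\mathbb E_\theta$ average over $(s,o,a)$, with $s$ drawn from the normalized occupancy measure of the policy. The policy gradient theorem (Sutton et al., 2000), applied to the process with state $(s,o)$, says that for each user $d$,
$$\nabla J_d(\theta)=Z_\theta\,\mathbb E_\theta[A_d(s,a)\,\psi].$$
Here $Z_\theta$ is the expected discounted length of an episode, or $1$ for average rewards. Like ZGSW, we work with models regular enough for this identity to hold. With $w=\nabla\phi(J(\theta^k))$ and $\beta_k=1/Z_{\theta^k}$, the chain rule gives
$$\mathbb E_{\theta^k}[(w\cdot A)\,\psi]=\beta_k\nabla\mathfrak J(\theta^k).\tag{1}$$
ZGSW derive their constants from (1), but describe $\beta_k$ as the mean episode length. Our definition of $\beta_k$ is correction (C).

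At iteration $k$, the agents hold an estimate $\hat J$ of $J(\theta^k)$ and local critics $\hat A_i(o_i,a_i)\in\mathbb R^{I_i}$. Put $\hat w=\nabla\phi(\hat J)$ and $\hat A=(\hat A_i)_i$. The update is
$$\theta^{k+1}=\theta^k+\alpha_k\hat g^k,$$
where $\hat g^k$ is a minibatch average of $m$ samples estimating
$$\tilde g^k=\mathbb E_{\theta^k}[(\hat w\cdot\hat A)\,\psi].$$
Expectations at iteration $k$ are conditional on the past, including $\hat J$ and the critics.

## 4 Convergence Analysis

### 4.1 Assumptions

The first four assumptions regroup those of ZGSW, in the form in which their proof uses them. Their numbering is given in brackets.

**Assumption 1** [1]. The function $\phi$ is concave and nondecreasing in each argument. At the values taken by $J$ and $\hat J$, it satisfies $\|\nabla\phi(u)\|_1\le M_\phi$ and $\|\nabla\phi(u)-\nabla\phi(u')\|_1\le L_\phi\|u-u'\|_\infty$.

**Assumption 2** [3, 4, 3′]. On an open convex set $\mathcal U\ni\theta^0$, each $J_d$ is concave with an $L_J$-Lipschitz gradient. The objective has a maximizer $\theta^*$ over $\mathcal U$. With
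$$f=\mathfrak J(\theta^*)-\mathfrak J,\qquad j_0=f(\theta^0),\qquad S=\{\theta\in\mathcal U:f(\theta)\le j_0\},$$
every point of $S$ is within distance $R_0$ of $\theta^*$.

The gap $f$ is convex on $\mathcal U$, because a nondecreasing concave function of concave functions is concave. The global case is $\mathcal U=\mathbb R^n$. In the local case, whose proof they omit, ZGSW implicitly need the iterates to remain in $\mathcal U$. We assume either this or that $S$ is closed in $\mathbb R^n$. In the second case, confinement is part of our conclusion.

**Assumption 3** [2, 6]. We have $\|\hat A\|_\infty\le B_A$, $\|\psi\|\le M_\pi$ and $\mathbb E\|\hat g^k-\tilde g^k\|^2\le\sigma^2/m$.

Let $A_{j/i}=\mathbb E_{\theta^k}[A_{I_j}(s,a)\mid o_i,a_i]$. Thus $A_{i/i}$ is the local advantage of agent $i$, and for $j\ne i$, $A_{j/i}$ measures the effect of agent $i$ on the users of agent $j$.

**Assumption 4** [7–9]. Almost surely, at every iteration, for every $i$ and every $j\ne i$,
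$$\|\hat J-J(\theta^k)\|_\infty\le\Xi_J,\qquad \|\hat A_i-A_{i/i}\|_\infty\le\Xi_A,\qquad \|A_{j/i}\|_\infty\le\Xi_L .$$

The total error is
$$\Xi=(L_\phi B_A\Xi_J+M_\phi\Xi_A+M_\phi\Xi_L)M_\pi .$$
The last two assumptions contain corrections (A) and (B).

**Assumption 5** [5, corrected]. We have $0<\alpha^\flat\le\alpha_k\le\alpha^\sharp$, $\beta_k\ge\beta^\flat>0$ and $\alpha_k\beta_k\le1/L$, where $L$ is a Lipschitz constant of $\nabla\mathfrak J$ on $\mathcal U$.

ZGSW have $M_\phi L_J$ in place of $L$, which is valid when $\phi$ is linear. In general, if $\|\nabla J_d\|\le M_J$ on $\mathcal U$ for all $d$, the product rule allows $L=M_\phi L_J+L_\phi M_J^2$, a value they also compute. In the global case such an $M_J$ always exists once $\mathcal U$ is shrunk to an open ball containing $S$.

**Assumption 6** [added]. We have $R_0\Xi/\beta^\flat<j_0$.

**Lemma 4.1.** *Almost surely, $\|\tilde g^k-\beta_k\nabla\mathfrak J(\theta^k)\|\le\Xi$.*

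*Proof.* Given the state, the observations and the other agents' actions, $\psi_i$ has mean zero. Hence block $i$ of $\tilde g^k$ is $\mathbb E[(\hat w_{I_i}\cdot\hat A_i)\psi_i]$. Conditioning on $(o_i,a_i)$ shows that block $i$ of (1) is $\mathbb E[\sum_j(w_{I_j}\cdot A_{j/i})\psi_i]$. The difference is $\mathbb E[\zeta_i\psi_i]$, where
$$\zeta_i=(\hat w-w)_{I_i}\cdot\hat A_i+w_{I_i}\cdot(\hat A_i-A_{i/i})-\sum_{j\ne i}w_{I_j}\cdot A_{j/i}.$$
By Hölder's inequality, the three terms are at most $L_\phi\Xi_JB_A$, $M_\phi\Xi_A$ and $M_\phi\Xi_L$ in absolute value. So $\|(\zeta_i\psi_i)_i\|\le\max_i|\zeta_i|\,\|\psi\|\le\Xi$, and we take expectations. ∎

### 4.2 Suboptimality Analysis

From here on, an upper bound on $f(\theta)$ includes the assertion that $\theta\in\mathcal U$. The next lemma carries such a bound through one update.

**Lemma 4.2.** *Let $0\le r\le b\le j_0$ and $0\le\eta\le1/L$, and put $q=\eta/(2R_0^2)$. If $f(\theta)\le b$ and $\|v-\nabla\mathfrak J(\theta)\|\le r/R_0$, then*
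$$f(\theta+\eta v)\le b-q(b^2-r^2),$$
*provided that $\theta+\eta v\in\mathcal U$ or that $S$ is closed.*

*Proof.* Put $g=\nabla\mathfrak J(\theta)$. Concavity gives $f(\theta)\le\langle g,\theta^*-\theta\rangle\le R_0\|g\|$. Smoothness at the critical point $\theta^*$ gives $j_0\le LR_0^2/2$. Hence $qj_0\le1/4$, and $t\mapsto t-qt^2$ is increasing on $[0,j_0]$. If $\theta+\eta v\in\mathcal U$, smoothness and these two facts yield
$$
\begin{aligned}
f(\theta+\eta v)&\le f(\theta)-\eta\langle g,v\rangle+\tfrac\eta2\|v\|^2\\
&=f(\theta)-\tfrac\eta2\|g\|^2+\tfrac\eta2\|v-g\|^2\\
&\le f(\theta)-qf(\theta)^2+qr^2\\
&\le b-qb^2+qr^2 .
\end{aligned}\tag{2}
$$

Now suppose that $S$ is closed. Applied to step lengths $t\in[0,\eta]$, (2) shows that $\theta+tv\in\mathcal U$ if and only if $\theta+tv\in S$. The set of such $t$ is thus open and closed in $[0,\eta]$. It contains $0$, so it contains $\eta$. ∎

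Fix any $\upsilon>1$. For $\epsilon\ge0$, define
$$c=\frac{\alpha^\flat\beta^\flat}{2R_0^2},\qquad \kappa=\frac{\upsilon-1}{\upsilon}\,c,\qquad r_\epsilon=\frac{R_0(\Xi+\epsilon)}{\beta^\flat},\qquad \tilde r_\epsilon=\sqrt\upsilon\,r_\epsilon,$$
$$b_k^\epsilon=\max\Big(\tilde r_\epsilon,\ \frac{j_0}{\kappa j_0k+1}\Big).$$
The choice $\upsilon=(1+\alpha^\sharp/(2R_0))^2$ gives exactly the rate constant $\kappa$ of ZGSW and their radius
$$\tilde r_\epsilon=\frac{(\Xi+\epsilon)(2R_0+\alpha^\sharp)}{2\beta^\flat}.$$

**Theorem 4.3.** *Let Assumptions 1–6 hold, and let $K\ge1$. In the global case:*

*(i) We have*
$$\lim_{m\to\infty}\mathsf P\big(f(\theta^k)<b_k^0\text{ for all }1\le k\le K\big)=1.$$

*(ii) For every $m$ and every $\epsilon>0$ with $r_\epsilon\le j_0$,*
$$\mathsf P\big(f(\theta^k)<b_k^\epsilon\text{ for all }1\le k\le K\big)\ge1-K\iota_{\epsilon,m},\qquad \iota_{\epsilon,m}=\frac{\sigma^2}{\epsilon^2m}.$$
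*With independent samples, this also holds for every larger $\epsilon$ once $m$ is large enough.*

*In the local case:*

*(iii) Statements (i) and (ii) hold with the gap measured from the optimum over $\mathcal U$.*

Part (ii) implies the bound $1-k\iota_{\epsilon,m}+o(\iota_{\epsilon,m})$ of ZGSW as $m\to\infty$. Their iteration count follows as well.

**Corollary 4.4.** *If $\tilde r_0<\delta<j_0$ and $k\ge\kappa^{-1}(1/\delta-1/j_0)$, then $\mathsf P(f(\theta^k)<\delta)\to1$ as $m\to\infty$.*

*Proof of Corollary 4.4.* Such a $k$ satisfies $k\ge1$ and $b_k^0\le\delta$. ∎

*Proof of Theorem 4.3.* We work with a general $\mathcal U$, which covers (iii).

Take $\epsilon>0$ with $r_\epsilon\le j_0$; one exists by Assumption 6. Let $G_\epsilon$ be the event that $\|\hat g^k-\tilde g^k\|\le\epsilon$ for all $k<K$. Chebyshev's inequality and a union bound give $\mathsf P(G_\epsilon)\ge1-K\iota_{\epsilon,m}$.

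On $G_\epsilon$, Lemma 4.1 shows that $v=\hat g^k/\beta_k$ is within $r_\epsilon/R_0$ of $\nabla\mathfrak J(\theta^k)$. Apply Lemma 4.2 with $\eta=\alpha_k\beta_k$, so that $q\ge c$. For all $k<K$ and $b\in[r_\epsilon,j_0]$, we get
$$f(\theta^k)\le b\quad\Longrightarrow\quad f(\theta^{k+1})\le b-c(b^2-r_\epsilon^2).\tag{3}$$

**Induction.** Taking $b=j_0$ shows that $f(\theta^k)\le j_0$ for all $k\le K$. This suffices when $\tilde r_\epsilon>j_0$. Otherwise, the numbers $b_k=b_k^\epsilon$ lie in $[\sqrt\upsilon\,r_\epsilon,j_0]$, with $b_0=j_0$, and
$$b_k-c(b_k^2-r_\epsilon^2)\ \le\ b_k-\kappa b_k^2\ <\ \frac{b_k}{1+\kappa b_k}\ \le\ b_{k+1}.\tag{4}$$
For the last inequality, the map $t\mapsto t/(1+\kappa t)$ sends $j_0/(\kappa j_0k+1)$ to its successor and does not increase $\tilde r_\epsilon$. Induction with (3) and (4) proves the first assertion of (ii).

**Limit case.** If $\tilde r_0>j_0$, the bound $f(\theta^k)\le j_0$ gives (i). Otherwise, take $b_k=b_k^0$. We have $r_0<b_k$, and (4) at $\epsilon=0$ gives $b_k-c(b_k^2-r_0^2)<b_{k+1}$. For $k<K$ these are finitely many strict inequalities. They therefore persist with $r_\epsilon$ in place of $r_0$, for some $\epsilon>0$ independent of $m$. The same induction applies on $G_\epsilon$, and $\mathsf P(G_\epsilon)\to1$.

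**Larger tolerances.** If $r_{\epsilon'}>j_0$, then $f(\theta^k)\le j_0<b_k^{\epsilon'}$ on $G_\epsilon$. Each sample has norm at most $M_\phi B_AM_\pi$. For independent samples, Hoeffding's inequality in each coordinate makes $1-\mathsf P(G_\epsilon)$ exponentially small in $m$, and it is zero if $\sigma=0$. It is thus at most $K\iota_{\epsilon',m}$ for large $m$. ∎

The enlargement of the radius from $r_\epsilon$ to $\tilde r_\epsilon$ is in fact unnecessary. For $b\ge r$,
$$b-c(b^2-r^2)-r=(b-r)\big(1-c(b+r)\big)\le(b-r)(1-2cr).$$
So on $G_\epsilon$, (3) also gives $f(\theta^k)\le r_\epsilon+(j_0-r_\epsilon)(1-2cr_\epsilon)^k$ for $k\le K$.

### 4.3 Almost Sure Extension

The informal statement of ZGSW speaks of almost sure convergence, while their formal one is in probability as $m\to\infty$. Letting the minibatch grow during the run gives the former.

**Corollary 4.5.** *Let Assumptions 1–6 hold with $\mathcal U=\mathbb R^n$ and with minibatch sizes satisfying $\sum_k1/m_k<\infty$. Let $\epsilon>0$ and $r_\epsilon<j_0$. Almost surely, there is a finite $T$ such that $f(\theta^{T+k})\le b_k^\epsilon$ for all $k\ge0$. In particular, $\limsup_kf(\theta^k)\le r_0$ almost surely.*

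*Proof.* By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\|\hat g^k-\tilde g^k\|\le\epsilon$ from some time on.

If $\theta\notin S$, then $f$ rises from $0$ to $j_0$ within distance $R_0$ along the segment from $\theta^*$ to $\theta$. Convexity gives $\|\nabla\mathfrak J(\theta)\|\ge j_0/R_0$. The first two lines of (2) need only smoothness, so each late step from outside $S$ lowers $f$ by at least $c(j_0^2-r_\epsilon^2)>0$.

Some late iterate $\theta^T$ therefore lies in $S$, and the induction above runs from there. For the last claim, let $\epsilon\downarrow0$ and $\upsilon\downarrow1$ along sequences. ∎

## 5 Counterexamples

The proofs above do not depend on this section. Here a single environment shows that each correction is needed, even when the other two are made.

One agent with a constant observation serves two users. An episode has five undiscounted steps, and the state records past actions. The actions are $a_t=\theta+X_t$, with independent standard logistic variables $X_t$, so $|\psi|\le1$. The only reward is $(Y,-Y)$ at the last step, where $Y$ is the median of the five actions. By symmetry, $J(\theta)=(\theta,-\theta)$.

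The first user's local advantage is $\mathbb E[Y\mid a_1=a]-\theta$. It is bounded uniformly in $a$ and $\theta$, since $Y$ lies between the smallest and largest of the other four actions. We use the exact local critic and independent samples, and we take $\hat J=J(\theta-h)$ for some $h\ge0$. Thus $\Xi_A=\Xi_L=0$ and $\Xi_J=h$. The welfare function is
$$\phi(u)=\sum_{d=1}^2\Big(u_d-\sqrt{1+u_d^2}\Big),\qquad\text{so that}\qquad \mathfrak J(\theta)=-2\sqrt{1+\theta^2}.$$
It is symmetric, strictly increasing and strictly concave.

We may take $M_\phi=4$, $L_\phi=L=2$, $R_0=|\theta^0|$, and any $L_J>0$. For any constant learning rate, all nine assumptions of ZGSW then hold once $L_J$ is small enough. Those assumptions allow unbounded returns, as they must, since a bounded concave function on $\mathbb R^n$ is constant.

By (1) and the law of large numbers, as $m\to\infty$ each $\theta^k$ converges in probability to the $k$-th iterate of
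$$\theta\mapsto\theta-\frac{2\alpha}{5}\,\frac{\theta-h}{\sqrt{1+(\theta-h)^2}}.\tag{5}$$
Below, $\upsilon$ has the value chosen by ZGSW.

**(A) Is the printed learning rate sufficient?** Take $h=0$, $\theta^0=1$ and $\alpha=5\sqrt2$. The orbit of (5) alternates between $1$ and $-1$, so its gap stays at $j_0$. Since $\Xi=0$, the claimed bound is smaller than $j_0$ for every $k\ge1$. The faulty step is the first inequality in the proof of their Lemma A.5, which uses the concavity of $\phi$ in the wrong direction.

**(B) Can Assumption 6 be dropped?** Take $h=1$ and $\theta^0=\alpha=\tau$, with $\tau>0$ small. Assumption 5 holds. The orbit tends to $1$, where the gap is $2\sqrt2-2$. Both $j_0$ and $\tilde r_0=3\Xi\tau/(2\beta^\flat)$ tend to zero with $\tau$. The claimed bound thus fails for small $\tau$ and large $k$.

**(C) Can $\beta_k$ be the episode length?** Take $h=0$, $\beta_k=5$ and $\alpha=1/(L\beta_k)=1/10$. As $\theta^0\downarrow0$, the orbit satisfies $f(\theta^1)/j_0\to(24/25)^2>0.92$. Meanwhile $\upsilon\to\infty$ and $j_0/R_0^2\to1$, so $\kappa j_0\to1/4$. The claimed bound on this ratio tends to $4/5$.

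Each violation is strict, so it persists for small $\epsilon>0$, and the probability claimed to approach $1$ approaches $0$. This refutes parts (i) and (ii) as printed, and part (iii) with $\mathcal U=\mathbb R$.

## 6 Conclusion

Once corrected, the theorem of ZGSW follows from a bound on the bias, the one-step estimate (2) and the substitution (4). Propagating an upper bound on the gap removes the sequence lemma, the entry and exit times, and the second pass in probability. The argument still requires a smooth objective. Like the original, it does not cover the generalized Gini function across changes in the ranking of the users.
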